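# Optimal bandwidth choice for smooth densities under strong mixing: the critical exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandwidth selection for a kernel density estimator of order $\nu$ when the data are strongly mixing with $\alpha(k)=O(k^{-t})$. The loss is integrated squared error with a Lipschitz, compactly supported weight. The density has $\nu$ continuous derivatives and a nonzero leading bias term. A filtered form of cross-validation is shown to be almost surely asymptotically optimal, over any range of bandwidths shrinking to zero, whenever $t>\nu/(\nu+1)$. Neither stationarity nor joint densities are required. At $t=\nu/(\nu+1)$, no rule is asymptotically optimal for all such sequences. For the usual kernels and smooth weights, we also show that cross-validation which leaves out neighbouring observations can fail at every $t<1$.

*Key words and phrases.* Kernel density estimation, bandwidth selection, cross-validation, α-mixing, long-range dependence.

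## 1. Introduction

Suppose that the real random variables $X_1,\dots,X_n$ share a density $f$, which is estimated by

$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad K_h(u)=h^{-1}K(u/h).$$

Given a weight $w\ge0$, the loss incurred by the bandwidth $h$ is $\mathrm{ISE}(h)=\int(\hat f_h-f)^2w$. A data-driven bandwidth $\hat h$ is *asymptotically optimal* over a set $H_n$ if

$$\mathrm{ISE}(\hat h)\Big/\inf_{h\in H_n}\mathrm{ISE}(h)\to1\quad\text{a.s.}\tag{1.1}$$

For independent data, the cross-validation rule of Rudemo (1982) and Bowman (1984) has this property [see Hall (1983) and Stone (1984)]. Hart and Vieu (1990) treated α-mixing data by means of the criterion

$$CV_l(h)=\int\hat f_h^2w-\frac2{N_l}\sum\sum_{|i-j|>l}K_h(X_i-X_j)w(X_i),\tag{1.2}$$

where $N_l$ is the number of terms in the double sum. Their theorem confines $h$ between two powers of $n$ and assumes that consecutive observations have joint densities. It also needs fast mixing. In their example for second order kernels, the requirement is $\alpha(k)=O(k^{-t})$ with $t>922$.

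This paper determines how small $t$ may be if one is free to choose the criterion. The answer lies below 1, where the mixing coefficients need not be summable. Such a sequence can spend long stretches of time in a short interval. A surplus or shortage of these stretches leaves a spike or a hole in the empirical distribution. The same hole can appear in distant parts of the sample, so (1.2) takes it for a feature of $f$.

We therefore leave out frequency bands instead of neighbours. Roughly, a band is kept if its content is small, or if its content is bounded as smoothness requires and also recurs in a second part of the sample.

Write $\langle u,v\rangle=\int uvw$ and $\|u\|^2=\langle u,u\rangle$. Fix a smooth compactly supported $\chi$, with $0\le\chi\le1$, that equals 1 on the support of $w$. Fix a real, even Schwartz function $\Phi$ whose Fourier transform is 1 on $[-1,1]$ and 0 outside $[-2,2]$. Put

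$$\psi_0=\Phi,\qquad\psi_j(x)=2^j\Phi(2^jx)-2^{j-1}\Phi(2^{j-1}x),\quad j\ge1.$$

For $n\ge8$, let $m$ be the power of 2 with $2m\le n<4m$. With $\nu$ the order of $K$, set

$$L=\log m,\qquad J=\lfloor(\log_2m)/(2\nu)\rfloor.$$

Let $Y_j(x)$, $Y_j'(x)$ and $Y_j''(x)$ be the averages of $\psi_j(x-X_i)\chi(X_i)$ over $i\le n$, over $i\le m$ and over $m<i\le n$, respectively. Let $T_j(x)$ be the point of $[-L2^{-j\nu},L2^{-j\nu}]$ nearest to $Y_j'(x)$. The validation score of band $j$ and the set of retained bands are

$$V_j=2\langle T_j,Y_j''\rangle-\|T_j\|^2,\qquad\mathcal J=\{0\le j\le J:\ \|Y_j\|^2\le4V_j+L^{-1}2^{-2j\nu}\}.$$

With $\Psi=\sum_{j\in\mathcal J}\psi_j$, the *filtered cross-validation* criterion is

$$FCV(h)=\int\hat f_h^2w-\frac2n\sum_{i=1}^n\chi(X_i)\,[\Psi*(\hat f_hw)](X_i).\tag{1.3}$$

It uses no information about the dependence, and there is no leave-out sequence to choose.

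Our main result (Section 2.2) concerns Lipschitz, compactly supported weights and densities with $\nu$ continuous derivatives and $\|f^{(\nu)}\|>0$. It states that the minimizer of (1.3) satisfies (1.1), for any $H_n$ shrinking to zero, as soon as $t>\nu/(\nu+1)$. For second order kernels this means $t>2/3$. Section 3 shows that no rule can improve this exponent and that (1.2) does not in general reach it. The proofs are in Section 4.

## 2. Asymptotic optimality under slow mixing

### 2.1. Dependence structure and earlier results

Let $M_i^j$ be the σ-algebra generated by $X_i,\dots,X_j$, and put

$$\alpha(k)=\sup_{i\ge1}\ \sup\{|P(A\cap B)-P(A)P(B)|:\ A\in M_1^i,\ B\in M_{i+k}^\infty\}.$$

The $X_i$ are identically distributed, but the sequence need not be stationary.

Cross-validation under mixing was studied further by Kim (1997) and Kim and Cox (1997). For projection estimators, Lerasle (2011) obtained oracle inequalities with leading constant tending to 1. His β-mixing result asks for coefficients of order $k^{-t}$ with $t>3$. Long-range dependence was considered by Hall, Lahiri and Truong (1995) and Claeskens and Hall (2002), for functions of Gaussian processes. We know of no earlier result of the form (1.1) whose only dependence assumption is a nonsummable polynomial bound on $\alpha(k)$.

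Several ingredients of (1.3) come from the literature on independent data. Removing high frequencies from the cross-validation score is due to Chiu (1991, 1992). Related uses of a pilot estimate occur in Devroye (1989) and Hall, Marron and Park (1992). Deciding on whole resolution levels at a time goes back at least to Kerkyacharian, Picard and Tribouley (1996). What is added here is the combination of truncation and validation in the definition of $\mathcal J$, and its analysis under slow mixing.

### 2.2. Asymptotic optimality

The kernel, the weight and the density are assumed to satisfy:

(K.1) $K$ is symmetric, Lipschitz continuous and compactly supported.

(K.2) $\int K=1$, $\int x^kK(x)\,dx=0$ for $1\le k<\nu$, and $\int x^\nu K(x)\,dx\ne0$. Thus $\nu\ge2$ is even.

(W.1) $w$ is Lipschitz continuous, $0\le w\le1$, and its support $S$ is compact.

(F.1) $f$ has $\nu$ continuous derivatives.

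(F.2) $\int(f^{(\nu)})^2w>0$.

The nonempty sets $H_n\subset(0,\infty)$ and the mixing coefficients satisfy:

(H.1) Either $\sup H_n\to0$, or $\|K_h*f-f\|>0$ for every $h>0$.

(M.1) $\alpha(k)=O(k^{-t})$ for some $t>\nu/(\nu+1)$.

Since a minimum need not be attained, we let $\hat h$ be any element of $H_n$ such that

$$FCV(\hat h)\le\inf_{h\in H_n}FCV(h)+n^{-1}.\tag{2.1}$$

**Theorem 1.** *Under* (K.1), (K.2), (W.1), (F.1), (F.2), (H.1) *and* (M.1), *the bandwidth defined by* (1.3) *and* (2.1) *satisfies*

$$\mathrm{ISE}(\hat h)\Big/\inf_{h\in H_n}\mathrm{ISE}(h)\to1\quad a.s.$$

**Remark 2.1.** There is no lower limit on the bandwidths, and under the second alternative in (H.1) one may take $H_n=(0,\infty)$. Ties among the observations are allowed. The best bandwidth is not assumed to have the order $n^{-1/(2\nu+1)}$ familiar from independent data.

**Remark 2.2** (Comparison of hypotheses). Condition (F.2) is implicit in Hart and Vieu (1990), whose inequality (4.2) rests on the squared bias having exact order $h^{2\nu}$. One hypothesis here is stronger than theirs: they ask only that the compactly supported weight be bounded. Theorem 1 is not claimed for all such weights.

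**Remark 2.3** (Weights with jumps). For fixed $K$, $\Phi$ and $\chi$, there is a Lebesgue null set, determined by the law of the sequence, with the following property. Theorem 1 remains true when $w$ is Lipschitz between finitely many jumps, provided no jump lies in that set. This covers the indicator of almost every interval on which $\chi=1$. The proof is at the end of Section 4.3.

## 3. Two negative results

The first result shows that (M.1) cannot be relaxed to $t=\nu/(\nu+1)$. It applies to all estimators, and in particular to $\hat f_{\hat h}$ for any data-driven $\hat h$.

**Theorem 2.** *Assume* (K.1), (K.2) *and* (W.1), *with $w\not\equiv0$. For each $C_0<\infty$ there is an $A<\infty$ for which the following holds with $H_n=[n^{-1/(2\nu+1)},An^{-1/(2\nu+1)}]$. Given any estimators $f_n^*$ based on $X_1,\dots,X_n$, there is a strictly stationary sequence with $\alpha(k)=O(k^{-\nu/(\nu+1)})$, whose density is infinitely differentiable and satisfies* (F.2), *such that*

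$$\limsup_{n\to\infty}P\Big(\|f_n^*-f\|^2>C_0\inf_{h\in H_n}\mathrm{ISE}(h)\Big)\ge\frac1{64}.$$

The second result explains why the criterion had to be changed. Its condition on $K$ holds for every nonnegative kernel that is largest at 0.

**Theorem 3.** *Assume* (K.1), (K.2), (W.1), (F.1) *and* (F.2). *Assume also that $\int K^2<2K(0)$ and that $w$ has $\nu$ continuous derivatives. Let $H_n=[An^{-a},Bn^{-b}]$ with $A,B>0$ and $0<b<1/(2\nu+1)\le a<1/2$.*

*Then there is a (nonstationary) sequence with marginal density $f$, with joint densities of all orders and with $\alpha(k)=O(k^{-1}\log^4k)$, that has the following property. For every nonrandom sequence $0\le l_n\le n/2$ and every $C_0<\infty$, the minimizer $\hat h(l_n)$ of $CV_{l_n}$ over $H_n$ satisfies*

$$\limsup_{n\to\infty}P\Big(\mathrm{ISE}(\hat h(l_n))>C_0\inf_{h\in H_n}\mathrm{ISE}(h)\Big)\ge\frac13.$$

This sequence satisfies (M.1), so filtered cross-validation is asymptotically optimal for it.

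## 4. Proofs

Throughout, $C$ and $c$ are positive constants that may change from line to line. The unweighted $L^2$ product and norm are $(\cdot,\cdot)$ and $\|\cdot\|_2$. The Fourier transform is $\mathcal Fg(u)=\int e^{-iux}g(x)\,dx$, and the *spectrum* of $g$ is the support of $\mathcal Fg$.

### 4.1. Proof of Theorem 1

Decreasing $t$ if necessary, we may assume $t<1$. Note that $t>2/3$. Fix numbers

$$\frac\nu{2\nu+1}<\gamma_1<\gamma_2<\frac t{1+t},$$

which is possible precisely because $t>\nu/(\nu+1)$. Put $e_m=m^{-\gamma_2}$.

Let $\omega=w^{1/2}$, so that $|\omega(x)-\omega(y)|^2\le|w(x)-w(y)|$. Let $P_n$ be the empirical measure, and define the signed measure $\mu_n(dy)=\omega(y)\{P_n(dy)-f(y)\,dy\}$. Set

$$v_h=\hat f_h-K_h*f,\qquad b_h=K_h*f-f,\qquad\beta=\frac{f^{(\nu)}}{\nu!}\int x^\nu K(x)\,dx,$$

$$\theta_j=\psi_j*(\chi f)=EY_j,\qquad\xi_j=Y_j-\theta_j.$$

For $j\ge1$ the spectrum of $\psi_j$ lies in $\{2^{j-1}\le|u|\le2^{j+1}\}$, so all its moments vanish. Taylor's formula and uniform continuity give

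$$\sup_S|b_h-h^\nu\beta|=o(h^\nu),\qquad\|\theta_j\|_\infty=o(2^{-j\nu}),\qquad|\mathcal FK(u)-1|\le C|u|^\nu,\tag{4.1}$$

the first as $h\to0$ and the second as $j\to\infty$. Also $\sum_j\theta_j=f$ uniformly on $S$.

The theorem rests on three lemmas.

**Lemma 1.** *Almost surely, for all large $n$,*

$$\|\omega v_h-K_h*\mu_n\|_2+|\langle v_h,\beta\rangle|\le e_m\qquad\text{for all }h\in[n^{-2},1],\tag{4.2}$$

$$\sum_{j\le J}\Big\{\|\omega\xi_j-\psi_j*\mu_n\|_2+|\langle\xi_j,\beta\rangle|+2^{-j/2}\|\xi_j\|\Big\}\le e_m,\tag{4.3}$$

$$|\langle T_j,Y_j''-\theta_j\rangle|+|\langle\theta_j,Y_j''-\theta_j\rangle|\le e_m2^{-j\nu}\qquad\text{for all }j\le J.\tag{4.4}$$

*Moreover, almost surely, $\sup_{h\ge h_0}\|v_h\|\to0$ for every $h_0>0$.*

Define $\mathcal E(z)\ge0$ by $\mathcal E(z)^2=(2\pi)^{-1}\int_{|u|\le z}|\mathcal F\mu_n(u)|^2du$. Choose $c_0>0$ so that $\mathcal FK\ge1/2$ on $[-c_0,c_0]$. By Plancherel's identity and (4.2),

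$$\mathcal E(c_0/h)\le2(\|v_h\|+e_m),\qquad n^{-2}\le h\le1.\tag{4.5}$$

**Lemma 2.** *Almost surely, for all large $n$, $\ \|v_h\|+h^\nu\ge m^{-\gamma_1}$ for all $h\in[n^{-2},1]$.*

**Lemma 3.** *Almost surely, for all large $n$, the following hold.*

(i) *If $j\in\mathcal J$, then $\|\xi_j\|\le3\|\theta_j\|+3(e_m2^{-j\nu})^{1/2}+L^{-1/2}2^{-j\nu}$.*

(ii) *If $j\le J$, $j\notin\mathcal J$ and $2^{-j\nu}\ge64Le_m$, then $\|\theta_j\|+L^{-1/2}2^{-j\nu}\le C\|\xi_j\|$.*

(iii) *If $j\ge0$ and $j\notin\mathcal J$, then $2^j\ge m^c$.*

Fix a sample point at which the three lemmas hold. The rest of the argument is deterministic. On $S$, put

$$s=\sum_{j\in\mathcal J}Y_j-f=\sum_{j\in\mathcal J}\xi_j-\sum_{j\notin\mathcal J}\theta_j.$$

Since $FCV(h)=\|\hat f_h\|^2-2\langle\hat f_h,f+s\rangle$, we have

$$FCV(h)-FCV(h')=\mathrm{ISE}(h)-\mathrm{ISE}(h')-2\langle\hat f_h-\hat f_{h'},s\rangle.$$

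As in Stone (1984), it therefore suffices to show that, for arbitrary sequences $h=h_n$ and $h'=h_n'$ in $H_n$,

$$n^{-1}+|\langle\hat f_h-\hat f_{h'},s\rangle|=o(R_n),\qquad R_n=\mathrm{ISE}(h)+\mathrm{ISE}(h').\tag{4.6}$$

Passing to subsequences, we may assume that $R_n$ either stays away from 0 or tends to 0.

By (4.1), (4.3) and Lemma 3(iii), $\|s\|\le2^{J/2}e_m+Cm^{-c}\to0$. Since $\|\hat f_h-\hat f_{h'}\|^2\le2R_n$, this settles the first case.

Suppose then that $R_n\to0$. If $h<n^{-2}$, the support of $\hat f_h$ has measure $O(1/n)$, so $\mathrm{ISE}(h)\ge\|f\|^2-o(1)$. Hence $h,h'\ge n^{-2}$ eventually. Next, $h,h'\to0$. This is clear under the first alternative in (H.1). Under the second, it follows from the last part of Lemma 1, because $\|b_h\|$ is positive, continuous in $h$, and tends to $\|f\|>0$ as $h\to\infty$.

By (4.1) and (4.2), $|\langle v_h,b_h\rangle|\le h^\nu e_m+o(h^\nu)\|v_h\|$. Lemma 2 and (F.2) now give

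$$\mathrm{ISE}(h)=(1+o(1))\big(\|v_h\|^2+\|\beta\|^2h^{2\nu}\big),$$

and likewise for $h'$. Thus the number

$$r=\|v_h\|+\|v_{h'}\|+h^\nu+h'^\nu$$

satisfies $r^2\asymp R_n$, $r\to0$ and $r\ge m^{-\gamma_1}$. In particular $n^{-1}=o(r^2)$ and $Le_m=o(r)$.

Fix $\Lambda\ge1$ with $4\Lambda^{-1/\nu}\le c_0$. In what follows, $C$ does not depend on $\Lambda$, and $o(\cdot)$ refers to $n\to\infty$ with $\Lambda$ fixed. Call $j$ *coarse* if $2^{-j\nu}\ge\Lambda r$, and *fine* otherwise.

*Fine bands.* The smallest fine $j$ tends to infinity. By (4.1) and Lemma 3(i), summing geometric series, the fine terms of $s$ have total norm at most

$$o(\Lambda r)+C(e_m\Lambda r)^{1/2}+CL^{-1/2}\Lambda r=o(r).\tag{4.7}$$

*Coarse bands.* These satisfy $j\le J$, because $2^{-J\nu}\le Cm^{-1/2}=o(r)$. They also satisfy $2^{j+2}\le z$, where $z=4(\Lambda r)^{-1/\nu}$. We have

$$z\max(h,h')\le4\Lambda^{-1/\nu}\le c_0,$$

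so (4.5) gives $\mathcal E(z)\le4r$. Each frequency lies in the spectrum of at most three $\psi_j$. Hence, using (4.3),

$$\sum_{j\text{ coarse}}\|\xi_j\|^2\le Cr^2,\qquad\|G_1\|_2\le Cr,\qquad\text{where }G_1=\sum_{j\in\mathcal J,\ j\text{ coarse}}\psi_j*\mu_n.\tag{4.8}$$

For coarse $j\notin\mathcal J$, let $\omega_j$ be the convolution of $\omega$ with $2^{j-3}\Phi(2^{j-3}\cdot)$. Since $\|\omega-\omega(\cdot-y)\|_2^2\le C|y|$, we have $\|\omega-\omega_j\|_2\le C2^{-j/2}$. Lemma 3(ii) applies to these $j$. Together with (4.1) and Lemma 3(iii), it gives

$$\|(\omega-\omega_j)\theta_j\|_2\le C2^{-j/2}2^{-j\nu}\le Cm^{-c}\|\xi_j\|,\qquad\|\omega_j\theta_j\|_2\le C\|\xi_j\|.\tag{4.9}$$

The spectrum of $\omega_j\theta_j$ lies in $\{2^{j-2}\le|u|\le2^{j+2}\}$, and these sets have bounded overlap. So

$$G_2=\sum_{j\notin\mathcal J,\ j\text{ coarse}}\omega_j\theta_j$$

has $\|G_2\|_2\le Cr$, and its spectrum lies in $\{m^c/4\le|u|\le z\}$.

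*Conclusion.* By (4.1)–(4.3) and (4.7)–(4.9), we have in $L^2$

$$\omega s=G_1-G_2+o(r),$$

$$\omega(\hat f_h-\hat f_{h'})=(K_h-K_{h'})*\mu_n+(h^\nu-h'^\nu)\,\omega\beta+o(r),$$

and every term shown has norm $O(r)$.

By (4.3), $(\omega\beta,G_1)=O(e_m)=o(r)$. Also $(\omega\beta,G_2)=o(r)$, because $\omega\beta$ is a fixed $L^2$ function and the spectrum of $G_2$ moves off to infinity. Finally, $G_1-G_2$ has spectrum in $[-z,z]$, where $|\mathcal FK(hu)-\mathcal FK(h'u)|\le C/\Lambda$ by (4.1). Therefore

$$|\langle\hat f_h-\hat f_{h'},s\rangle|\le C\Lambda^{-1}\mathcal E(z)\,\|G_1-G_2\|_2+o(r^2)\le C\Lambda^{-1}r^2+o(r^2).$$

As $\Lambda$ can be taken arbitrarily large, (4.6) follows. □

### 4.2. Main mathematical tools

Let $\mathbb H$ be a real separable Hilbert space with product $[\cdot,\cdot]$ and norm $|\cdot|$. We use the covariance inequality of Dehling and Philipp (1982). If $U$ and $U'$ are $\mathbb H$-valued, are measurable with respect to $M_1^i$ and $M_{i+k}^\infty$ respectively, and satisfy $|U|\le a$ and $|U'|\le a'$, then

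$$\big|E[U,U']-[EU,EU']\big|\le Caa'\alpha(k),\tag{4.10}$$

where $C$ is universal.

Put $p=1+t$, so that $1/p<1-\gamma_2$. For real variables, the rate $N^{1/p}$ in the next result is that of Rio (1995).

**Proposition 1.** *Let $g:\mathbb R\to\mathbb H$ be measurable with $|g|\le1$, and write $S_I=\sum_{i\in I}\{g(X_i)-Eg(X_i)\}$. Consider $N\ge2$ consecutive indices, where $N$ is a power of 2. Let $\mathcal D$ consist of this interval and all intervals obtained from it by repeated halving, and put $W^2=\sum_{I\in\mathcal D}|S_I|^2$. Then*

$$EW^p\le CN\log^2N.$$

*Moreover, with the maximum taken over initial segments $I$,*

$$\max_I|S_I|\le C(\log N)^{1/2}W,\qquad E\max_I|S_I|\le CN^{1/p}\log^2N.$$

*The constants depend only on the bound in* (M.1).

**Proof.** Let $\zeta_i=g(X_i)-Eg(X_i)$. For an integer $G\ge1$, put $U_i=E(\zeta_i\mid M_1^{i-G})$, with $U_i=0$ if $i\le G$, and put $D_i=\zeta_i-U_i$. Applying (4.10) to $U_i/|U_i|$ (taken as 0 when $U_i=0$) and $\zeta_i$ gives $E|U_i|\le C\alpha(G)$.

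If $k-i\ge G$, then $E[D_i,D_k]=0$. If $0<k-i<G$, then

$$|E[D_i,D_k]|\le|E[D_i,\zeta_k]|+4E|U_k|\le C(k-i)^{-t}.$$

For an interval $I$ and $x\ge1$, take $G=\lceil x\rceil$. Markov's inequality for $\sum U_i$ and Chebyshev's inequality for $\sum D_i$ yield

$$P(|S_I|>x)\le C\,\#I\,\big(G^{-t}x^{-1}+G^{1-t}x^{-2}\big)\le C\,\#I\,x^{-p}.$$

Since $|S_I|\le2N$, integration gives $E|S_I|^p\le C\,\#I\log N$. As $p<2$, we have $W^p\le\sum_{\mathcal D}|S_I|^p$, and the first claim follows.

An initial segment is a disjoint union of at most $1+\log_2N$ members of $\mathcal D$, which gives the second claim. The third follows because $1/2+2/p<2$. □

The next result allows the test function to depend on the past. This needs a separate argument, because α-mixing does not allow an infinite-dimensional variable to be replaced by an independent copy.

**Proposition 2.** *Let $\Gamma(x,y)$ be nonrandom and measurable, with*

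$$\sup_y\int_S|\Gamma(x,y)|\,dx\le C_1,\qquad\sup_y\int_S\Gamma(x,y)^2dx\le C_1m^{1/(2\nu)}.$$

*Let $1\le m'\le m$ be nonrandom, and let $\varphi$ be an $M_1^{m'}$-measurable random function on $S$ with $|\varphi|\le1$. Then, with probability at least $1-Cm^{-c}$,*

$$\max_{m'<n\le4m}\Big|\sum_{i=m'+1}^n\int_S\varphi(x)\{\Gamma(x,X_i)-E\Gamma(x,X_i)\}\,dx\Big|\le L^{-2}me_m.$$

*The constants depend on $\Gamma$, $\varphi$ and $m'$ only through $C_1$.*

**Proof.** Choose $\varepsilon>0$ with $1/p+3\varepsilon\le1-\gamma_2$. Put $G=\lceil m^{1/p}\rceil$ and $\lambda=m^{1/p+\varepsilon}$. The first $G$ terms of the sum contribute at most $2C_1G$.

Let $\mathcal D$ be the dyadic family of the next $4m$ indices, and let $S_I=\sum_{i\in I}\{\Gamma(\cdot,X_i)-E\Gamma(\cdot,X_i)\}\in L^2(S)$. With $\Pi$ the law of $\varphi$ in $L^2(S)$, define

$$W_0^2=\sum_{\mathcal D}(\varphi,S_I)^2,\qquad W_1^2=\sum_{\mathcal D}\|S_I\|_2^2,\qquad W_2^2=\sum_{\mathcal D}\int(u,S_I)^2\,\Pi(du).$$

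We apply Proposition 1 twice. For $W_1$ the space is $L^2(S)$, and the summands have norm at most $Cm^{1/(4\nu)}$. For $W_2$ the space is $L^2(\Pi)$, and $g(y)$ is the function $u\mapsto(u,\Gamma(\cdot,y))$, whose norm is at most $C_1$. It follows that the event

$$\Omega=\{W_1\le\lambda m^{1/(4\nu)},\ W_2\le\lambda\}\in M_{m'+G}^\infty$$

has $P(\Omega^c)\le CmL^2\lambda^{-p}\le Cm^{-\varepsilon}$.

In $L^2(S\times S)$ take $U=\varphi\otimes\varphi$ and $U'=1_\Omega\sum_{\mathcal D}S_I\otimes S_I$. Then

$$|U|\le C,\qquad|U'|\le\lambda^2m^{1/(2\nu)},\qquad[U,U']=1_\Omega W_0^2,\qquad[EU,EU']=E(1_\Omega W_2^2)\le\lambda^2.$$

Since $t/p>2/5>1/(2\nu)$, inequality (4.10) gives

$$E(1_\Omega W_0^2)\le\lambda^2+C\lambda^2m^{1/(2\nu)-t/p}\le C\lambda^2.$$

Hence $W_0\le\lambda m^\varepsilon$ with probability at least $1-Cm^{-\varepsilon}$. On that event the maximum in the statement is at most $2C_1G+CL^{1/2}\lambda m^\varepsilon$. This is less than $L^{-2}me_m$ for large $m$. □

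### 4.3. Proof of Lemma 1

The function $\omega v_h-K_h*\mu_n$ is the centred sample mean of

$$g_h(y)=\{\omega(\cdot)-\omega(y)\}K_h(\cdot-y)\in L^2,\qquad\|g_h(y)\|_2^2\le C\int|x|K_h(x)^2dx\le C.$$

Similarly, $\langle v_h,\beta\rangle$ is the centred sample mean of the bounded function $y\mapsto\langle K_h(\cdot-y),\beta\rangle$.

To obtain uniformity in $h$, put $\tilde K(x)=K(x)+xK'(x)$. This function is bounded and compactly supported, so the same bounds hold with $\tilde K$ in place of $K$. Moreover,

$$K_h=K+\int_h^1\tilde K_u\,\frac{du}u.\tag{4.11}$$

Apply Proposition 1 to the first term and, for each $u\in[(4m)^{-2},1]$, to the integrand. The supremum of the left side of (4.2) over $h$ and over $2m\le n<4m$ then has expectation at most $Cm^{1/p-1}L^3$.

The three terms in (4.3) are norms of centred sample means of

$$\chi(y)\{\omega(\cdot)-\omega(y)\}\psi_j(\cdot-y),\qquad\chi(y)\langle\psi_j(\cdot-y),\beta\rangle,\qquad2^{-j/2}\chi(y)\,\omega(\cdot)\psi_j(\cdot-y).$$

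Each is bounded in norm, uniformly in $y$ and $j$. So the maximum of the left side of (4.3) over $2m\le n<4m$ also has expectation at most $Cm^{1/p-1}L^3\le Cm^{-c}e_m$. Since $m$ runs through the powers of 2, Markov's inequality and the Borel–Cantelli lemma give (4.2) and (4.3).

For (4.4), note that $|\theta_j|\le L2^{-j\nu}$ for all $j$ when $m$ is large. Use Proposition 2 with $m'=m$ and $\Gamma(x,y)=w(x)\psi_j(x-y)\chi(y)$, taking $\varphi=2^{j\nu}T_j/L$ and then $\varphi=2^{j\nu}\theta_j/L$. The exceptional probabilities are summable over $j\le J$ and $m$.

Finally, Proposition 1 gives the strong law of large numbers for bounded functions. Hence the empirical distribution function converges uniformly almost surely. Since $K_h$ has total variation $C/h$, the last assertion follows. □

**Proof of Remark 2.3.** Now $\omega$ is the sum of a Hölder-$\frac12$ function and finitely many multiples of indicators $1_{[a,\infty)}$. The bound $\|\omega-\omega(\cdot-y)\|_2^2\le C|y|$ still holds, and the interval $I_0$ of Section 4.4 still exists. The only other use of the Lipschitz condition was in the first terms of (4.2) and (4.3). The functions inside those norms are linear in $\omega$, so it suffices to treat $\omega=1_{[a,\infty)}$.

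Regard $g_h(y)$ as a function of $(a,x)$. Its squared norm in $L^2(da\,dx)$ is $\int|x|K_h(x)^2dx\le C$, and the same holds with $\tilde K_u$ or $\psi_j$ in place of $K_h$. The quantity $W^2$ of Proposition 1 in this space is the integral over $a$ of the corresponding quantity for fixed $a$.

Let $A_m(a)$ be the supremum, over $h$ and $2m\le n<4m$, of the sum of the terms in question. Minkowski's inequality gives $E\|A_m\|_{L^2(da)}\le Cm^{-c}e_m$. By Fubini's theorem, for almost every $a$ we have $\sum_mA_m(a)/e_m<\infty$ almost surely. □

### 4.4. Proof of Lemma 2

We show that an initial part of the sample produces noise spread over an interval, and that the rest of the sample cannot cancel it.

Write $Q(Z,\lambda)=\sup_yP(y\le Z\le y+\lambda)$. The Kolmogorov–Rogozin inequality [Rogozin (1961)] states that, for independent $Z_1,\dots,Z_M$ and $\lambda\ge\lambda'>0$,

$$Q\Big(\sum_iZ_i,\lambda\Big)\le C\,\frac\lambda{\lambda'}\Big(\sum_i\{1-Q(Z_i,\lambda')\}\Big)^{-1/2}.\tag{4.12}$$

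By (F.2) there is a nondegenerate compact interval $I_0\subset S$ on which $f>0$ and $\omega\ge2\lambda_0$, for some $\lambda_0>0$. Choose a smooth $\rho$ with $1_{[-1,1]}\le\rho\le1_{[-2,2]}$. Put

$$\eta=m^{-1/(2\nu+1)},\qquad Z_I(x)=\sum_{i\in I}\rho\Big(\frac{x-X_i}\eta\Big)\omega(X_i),\quad x\in I_0.$$

Each summand is nonnegative, and is nonzero with probability at most $C\eta$.

*Step 1: short blocks.* Let $I$ consist of $\ell_0=\lfloor c_1/\eta\rfloor$ consecutive indices, where $c_1\le1$ is a small constant. Divide $I_0$ into equal cells of length between $\eta/2$ and $\eta$. Keep every $G_0$th observation in $I$, and call the kept ones $X_1',X_2',\dots$.

Fix $i$ and $k$. Let $U$ be the indicator vector of the cells occupied by the $X'_{i-l}$ with $2^k\le l<2^{k+1}$ and $l<i$. Let $U'$ be the indicator vector of the cell containing $X_i'$, if there is one. Then $|U|\le2^{k/2}$ and $|U'|\le1$. By (4.10), the probability that $X_i'$ falls in one of those occupied cells is

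$$E[U,U']\le C2^k\eta+C2^{k/2}(2^kG_0)^{-t}.$$

Because $t>1/2$, the sum over $2^k\le\ell_0$ is at most $C(c_1+G_0^{-t})$. Choose the constants $c_1$ and $G_0$ so that this is at most $P(X_1\in I_0)/2$, and so that $P(Z_I(x)=0)\ge1/2$. Each $X_i'$ then occupies a new cell with probability at least $P(X_1\in I_0)/2$. Hence the expected total length of the occupied cells is at least $c$.

If the cell of $x$ is occupied, then $Z_I(x)\ge2\lambda_0$. An interval of length $\lambda_0$ cannot meet both $\{0\}$ and $[2\lambda_0,\infty)$. So $1-Q(Z_I(x),\lambda_0)$ is at least half the probability that the cell of $x$ is occupied. This proves the case $k=0$ of the following statement, in which $d_k>0$ does not depend on $m$:

$$\int_{I_0}\{1-Q(Z_I(x),\lambda_k)\}\,dx\ge d_k\quad\text{for every interval }I\text{ of }\ell_k\text{ indices}.\tag{4.13}$$

*Step 2: longer blocks.* Fix an integer $R\ge12\nu+6$ with $\nu/(2\nu+1)+\nu/R<\gamma_1$. Set

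$$M=\lfloor(m\eta)^{1/R}/2\rfloor,\qquad G=\lfloor\eta^{-1/2}\rfloor,\qquad\ell_{k+1}=M(\ell_k+G).$$

For large $m$ we have $\ell_R\le(2M)^R\ell_0\le m$ and

$$M\{\alpha(G)+G\eta\}\le CM\eta^{1/4}\le CM^{-1/2}.\tag{4.14}$$

Assume (4.13) for some $k<R$. Split an interval $I$ of $\ell_{k+1}$ indices into $M$ blocks of length $\ell_k$, each followed by a gap of length $G$. Let $E_I$ be the set of $x\in I_0$ at which the average of $1-Q(Z_{I'}(x),\lambda_k)$ over the blocks $I'$ is at least $d_k/(2|I_0|)$. This set is nonrandom and has measure at least $d_k/2$.

Fix $x\in E_I$, and let $Z^*$ be a sum of independent copies of the $M$ block sums. The gaps contribute nothing to $Z_I(x)$, except with probability at most $CMG\eta$. Apply (4.10) to real and imaginary parts, block by block, as in Volkonskii and Rozanov (1959). With (4.14), this shows that the characteristic functions of $Z_I(x)$ and $Z^*$ differ by at most $CM^{-1/2}$ everywhere.

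The function $\exp\{-(\cdot-y)^2/(2\lambda^2)\}$ is an average of complex exponentials of modulus 1. Its expectations at $Z_I(x)$ and at $Z^*$ therefore differ by at most $CM^{-1/2}$. It is at least $\exp(-1/2)$ on $[y,y+\lambda]$, and its expectation at $Z^*$ is at most $CQ(Z^*,\lambda)$. Thus (4.12) gives

$$Q(Z_I(x),\lambda)\le C_k'\,\frac\lambda{\lambda_k}\,M^{-1/2},\qquad\lambda\ge\lambda_k,\quad x\in E_I,\tag{4.15}$$

with $C_k'$ independent of $m$. Taking $\lambda_{k+1}=\lambda_kM^{1/2}/(2C_k')$ proves (4.13) for $k+1$ and large $m$, with $d_{k+1}=d_k/4$.

Now use (4.15) with $k=R-1$, $I=\{1,\dots,\ell_R\}$ and

$$\lambda=\lambda_{R-1}\ge c(m\eta)^{1/2}m^{-1/(2R)}=c\,m\,\eta^{\nu+1}m^{-1/(2R)}.$$

The set of $x\in E_I$ with $|Z_I(x)-EZ_I(x)|\le\lambda/2$ has expected measure at most $CM^{-1/2}$. Hence, with probability at least $1-Cm^{-c}$,

$$\int_{I_0}|Z_I(x)-EZ_I(x)|\,dx\ge c\lambda.$$

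*Step 3: the whole sample.* Write $\rho_\eta=\eta^{-1}\rho(\cdot/\eta)$. Apply Proposition 2 with

$$m'=\ell_R,\qquad\Gamma(x,y)=\rho_\eta(x-y)\omega(y),\qquad\varphi=1_{I_0}\operatorname{sign}(Z_I-EZ_I).$$

By the Borel–Cantelli lemma, almost surely for all large $n$,

$$n\,(\varphi,\rho_\eta*\mu_n)\ge c\lambda/\eta-me_m\ge c\,m\,\eta^\nu m^{-1/(2R)}.$$

Since $|\mathcal F\mu_n|\le2$ and $\mathcal F\rho$ decreases faster than any power, it follows that

$$c\,\eta^\nu m^{-1/(2R)}\le\|\rho_\eta*\mu_n\|_2\le C\,\mathcal E(m^{1/R}/\eta)+O(m^{-1}).$$

If $n^{-2}\le h\le c_0\eta m^{-1/R}$, then (4.5) gives $\|v_h\|\ge c\,\eta^\nu m^{-1/(2R)}$. For larger $h$, we have $h^\nu\ge c\,\eta^\nu m^{-\nu/R}$. By the choice of $R$, both bounds eventually exceed $m^{-\gamma_1}$. □

### 4.5. Proof of Lemma 3

The identity

$$V_j=\|\theta_j\|^2-\|T_j-\theta_j\|^2+2\langle T_j,Y_j''-\theta_j\rangle\tag{4.16}$$

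and (4.4) show that, for $j\in\mathcal J$,

$$\|Y_j\|^2\le4\|\theta_j\|^2+8e_m2^{-j\nu}+L^{-1}2^{-2j\nu}.$$

This gives (i).

For large $m$, $\theta_j(x)$ lies in the truncation interval. Hence $(T_j-\theta_j)^2\le(T_j-\theta_j)(Y_j'-\theta_j)$ pointwise. Also

$$Y_j'-\theta_j=\frac nm\,\xi_j-\frac{n-m}m\,(Y_j''-\theta_j).$$

By (4.4), $\|T_j-\theta_j\|^2\le4\|T_j-\theta_j\|\,\|\xi_j\|+3e_m2^{-j\nu}$, and therefore

$$\|T_j-\theta_j\|^2\le16\|\xi_j\|^2+6e_m2^{-j\nu}.\tag{4.17}$$

If $j\le J$ and $j\notin\mathcal J$, then $2\|\theta_j\|^2+2\|\xi_j\|^2\ge\|Y_j\|^2>4V_j+L^{-1}2^{-2j\nu}$. Inserting (4.16), (4.17) and (4.4), we get

$$2\|\theta_j\|^2+L^{-1}2^{-2j\nu}\le66\|\xi_j\|^2+32e_m2^{-j\nu},$$

which gives (ii).

Assertion (iii) is immediate if $j>J$ or $2^{-j\nu}<64Le_m$. Otherwise (ii) and (4.3) give $2^{-j(\nu+1/2)}\le CL^{1/2}e_m$, and (iii) follows again. □

### 4.6. Proof of Theorem 2

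The proof uses the classical two-point method along a sparse sequence of sample sizes.

*The densities.* Convolve the uniform density on $[-\pi R,\pi R]$, where $R$ is a large integer, with a smooth compactly supported density. The result $q$ satisfies $\int q(x)\cos x\,dx=0$ and is constant on an arbitrarily large neighbourhood of $S$. Put $f_a(x)=q(x)(1+a\cos x)$. This is a density for $0\le a\le1$, and it satisfies (F.2) for $a>0$. Write $\kappa=\mathcal FK$. For $R$ large enough,

$$K_h*f_a=f_{a\kappa(h)}\quad\text{on }S,\qquad0<h\le1.\tag{4.18}$$

Here $\kappa(h)=1+\kappa_0h^\nu+o(h^\nu)$ with $\kappa_0\ne0$. Let $\tau$ be the sign of $\kappa_0$.

*The sequences.* Fix a large $D$. Given integers $n_k$, put

$$\delta_k=n_k^{-\nu/(2\nu+1)},\qquad\ell_k=\lceil Dn_k\delta_k\rceil,\qquad\varepsilon_k=\ell_k/n_k.$$

Then $\varepsilon_k=O(\ell_k^{-\nu/(\nu+1)})$. Let $n_k$ increase so fast that $\sum\varepsilon_k\le1/2$, $\sum_{j>k}\varepsilon_j\le1/n_k$ and $\ell_{k-1}\le\log n_k$.

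Take independent Bernoulli variables $B_{k,u}$, for $k\ge1$ and $u\in\mathbb Z$, with means $1/n_k$. For $\sigma\in\{0,1\}^{\mathbb N}$ set

$$Z_i=\max\{\sigma_kB_{k,u}:\ k\ge1,\ i-\ell_k<u\le i\},\qquad A_i=(1+\tau Z_i)/2.$$

Generate $X_i$ from $f_{A_i}$ by the quantile transform of independent uniform variables. The sequence is strictly stationary, with density $f_a$, where $a=EA_i\in[1/4,3/4]$.

Replace all $B_{k,u}$ with $u\le0$ by 0. This makes $(A_i,X_i)_{i\ge s}$ independent of the original $(A_i,X_i)_{i\le0}$, and changes it with probability at most $\sum_{\ell_k>s}\varepsilon_k$. Hence the sequence of pairs $(A_i,X_i)$ has

$$\alpha(s)\le2\sum_{k:\ \sigma_k=1,\ \ell_k>s}\varepsilon_k=O(s^{-\nu/(\nu+1)}).\tag{4.19}$$

*Two bandwidths.* Fix a large $k$, and write $n=n_k$ and $\delta=\delta_k$. Let $\sigma^0$ and $\sigma^1$ agree except that $\sigma_k^0=0$ and $\sigma^1_k=1$. Let $a_0$ and $a_1$ be the corresponding values of $a$. Then

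$$\tau(a_1-a_0)=\tfrac12P_{\sigma^0}(Z_1=0)\{1-(1-1/n)^{\ell_k}\}\in[\varepsilon_k/8,\ \varepsilon_k/2].$$

In the rest of the proof, $c$ and $C$ do not depend on $D$ or $\sigma$. By continuity there is an $h_1$ with $a_0\kappa(h_1)=a_1$ and $cD\delta\le h_1^\nu\le CD\delta$. Put $h_0=n^{-1/(2\nu+1)}$. If $D$ is large and $A=(CD)^{1/\nu}$, both bandwidths lie in $H_n$.

Under $\sigma^0$, (4.19) gives $\alpha(s)\le2/n$ for $s\ge\log n$. So the mean $\bar A$ of $A_1,\dots,A_n$ has variance $O(n^{-1}\log n)=o(\delta^2)$. Given the $A_i$, the observations are independent, and by (4.18) $\hat f_h$ has conditional mean $f_{\bar A\kappa(h)}$ on $S$. Thus

$$E_{\sigma^0}\|\hat f_h-f_{a_0\kappa(h)}\|^2\le C(nh)^{-1}+o(\delta^2)\le C\delta^2,\qquad h\in H_n.$$

Since $|\kappa(h_0)-1|\le C\delta$, it follows that with probability at least $1/2$ under $\sigma^0$,

$$\|\hat f_{h_0}-f_{a_0}\|^2+\|\hat f_{h_1}-f_{a_1}\|^2\le C\delta^2.\tag{4.20}$$

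*Comparison.* The event that $B_{k,u}=0$ for $1-\ell_k<u\le n$ is independent of the $\sigma^0$ sequence. Its probability is at least $(1-1/n)^{2n}\ge1/16$, and on it the two samples coincide.

Hence, with probability at least $1/32$, the samples coincide and (4.20) holds. In that case $\inf_{H_n}\mathrm{ISE}\le C\delta^2$ for both densities. But $\|f_{a_1}-f_{a_0}\|\ge cD\delta$, so $f_n^*$ is at distance at least $cD\delta/2$ from one of them.

Let $p_k(\sigma)$ be the probability in the theorem at $n=n_k$. If $D$ is large enough in terms of $C_0$, we have shown that $p_k(\sigma^0)+p_k(\sigma^1)\ge1/32$. So $p_k$ has mean at least $1/64$ when the $\sigma_j$ are independent fair bits. By Fatou's lemma applied to $1-p_k$, some $\sigma$ has $\limsup_kp_k(\sigma)\ge1/64$. □

### 4.7. Proof of Theorem 3

*The sequence.* Choose $x_0$ with $f(x_0)w(x_0)>0$. Take $n_0=0$, $n_1$ large, and $n_{k-1}\le\log n_k$. Put $\varepsilon_k=n_k^{-1/2}\log^2n_k$. Let $g_k$ be the restriction of $f$ to the interval centred at $x_0$ that has mass $\varepsilon_k$. This interval has length $O(\varepsilon_k)$.

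Cut the indices in $(n_{k-1},n_k]$ into blocks of length $\ell_k=\lceil n_k\varepsilon_k\rceil$, the last possibly shorter. All blocks are independent. With probability $\varepsilon_k$ a block is *special*, and is an independent sample from $g_k/\varepsilon_k$. Otherwise it is an independent sample from $(f-g_k)/(1-\varepsilon_k)$.

Every $X_i$ has density $f$, and all joint densities exist. A past and a future separated by $s$ steps share at most one block. That block has length greater than $s$, and the two are independent given that it is not special. Hence

$$\alpha(s)\le C\sup_{\ell_k>s}\varepsilon_k=O(s^{-1}\log^4s).$$

*Reduction to independent data.* Write $n=n_k$, $\varepsilon=\varepsilon_k$, $g=g_k$ and $f^\circ=(f-g)/(1-\varepsilon)$. With probability at least $(1-\varepsilon)^{1+1/\varepsilon}$, which eventually exceeds $1/3$, no block in $(n_{k-1},n]$ is special. We condition on this event. Put

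$$\Delta(h)=h^{2\nu}+\varepsilon^2/h.$$

All estimates below are uniform over $H_n$, where $\varepsilon=o(h)$ and $\varepsilon h^\nu\le h^{1/2}\Delta(h)=o(\Delta(h))$.

Since $N_{l_n}\ge cn^2$, replacing the first $n_{k-1}$ observations changes $CV_{l_n}(h)$ and $\mathrm{ISE}(h)$ by $O(\log n/(nh))=o(\Delta(h))$. We may therefore compute as if all $n$ observations were independent with density $f^\circ$. Hoeffding's decomposition then writes $CV_{l_n}(h)$ as the sum of the three parts considered next.

*The quadratic part* is $\|\hat f_h-K_h*f^\circ\|^2-2U(h)$, where $U(h)$ is an average of $N_{l_n}$ degenerate terms. Terms for different unordered pairs are orthogonal. The kernel of $hU(h)$ and its derivative in $\log h$ are bounded. Integrating over $\log h$, as in (4.11), gives

$$E\sup_hh|U(h)|\le Cn^{-1}\log n.$$

In the same way, $E\sup_hh^{1/2}\|\hat f_h-K_h*f^\circ\|\le Cn^{-1/2}\log n$. So this part is $o_P(\varepsilon^2/h)$.

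*The linear part* consists of centred sums of the functions

$$K_h*\{w\,(K_h*f^\circ)\},\qquad w\,(K_h*f^\circ),\qquad K_h*(wf^\circ),$$

evaluated at the $X_i$, with coefficients of order $1/n$ that do not depend on $h$. Because $wf$ has $\nu$ continuous derivatives, each of these functions differs from $wf/(1-\varepsilon)$ by $O(h^\nu+\varepsilon/h)$ uniformly. Each is also Lipschitz in $h$, with a constant polynomial in $n$. Apply Hoeffding's inequality on a grid of polynomial size. Apart from a term free of $h$, this part is then

$$O_P(n^{-1/2}\log n)\,(h^\nu+\varepsilon/h)=o_P(\Delta(h)).$$

*The nonrandom part* is $\|K_h*f^\circ-f^\circ\|^2-\|f^\circ\|^2$. Apart from a term free of $h$, it equals $(1-\varepsilon)^{-2}$ times

$$\|b_h\|^2+2\langle b_h,g-K_h*g\rangle+\|K_h*g\|^2-2\langle K_h*g,g\rangle.$$

The second term is $O(\varepsilon h^\nu)$. Since the support of $g$ has length $o(h)$,

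$$\|K_h*g\|^2=\frac{\varepsilon^2}h\Big\{w(x_0)\int K^2+o(1)\Big\},\qquad\langle K_h*g,g\rangle=\frac{\varepsilon^2}h\{w(x_0)K(0)+o(1)\}.$$

*Conclusion.* Collecting the three parts, we find, with $C_n$ free of $h$,

$$CV_{l_n}(h)=C_n+\|\beta\|^2h^{2\nu}-w(x_0)\Big\{2K(0)-\int K^2\Big\}\frac{\varepsilon^2}h+o_P(\Delta(h)).\tag{4.21}$$

On the other hand, $\hat f_h-f$ differs from $b_h-K_h*g$ by $o_P(\Delta(h)^{1/2})$ in norm. Hence

$$\mathrm{ISE}(h)=\|\beta\|^2h^{2\nu}+w(x_0)\Big(\int K^2\Big)\frac{\varepsilon^2}h+o_P(\Delta(h)).\tag{4.22}$$

At $h_-=An^{-a}$ we have $h_-^{2\nu}=o(\varepsilon^2/h_-)$. So (4.21) forces $\hat h(l_n)\le2h_-$ with conditional probability tending to 1. By (4.22), $\mathrm{ISE}(\hat h(l_n))$ is then at least $c\varepsilon^2/h_-$.

The bandwidth $h_*=\varepsilon^{2/(2\nu+1)}$ lies in $H_n$ for large $n$, and (4.22) gives $\mathrm{ISE}(h_*)\le C\varepsilon^2/h_*$. With conditional probability tending to 1, the ratio of the two losses is therefore at least

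$$c\,h_*/h_-\ge c(\log n)^{4/(2\nu+1)}\to\infty.\qquad\square$$
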